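# On the complexity of front descent methods for smooth convex problems with many objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we study the cost of approximating the whole Pareto front of an unconstrained problem whose $m$ objectives are convex, with Lipschitz gradients and bounded level sets. Since $m$ is part of the input, the front can be exponentially large. We therefore compare the cost with $N(\delta)$, the least number of points that dominate all others up to a scaled error $\delta$. We define a randomized front descent method which, given the problem constants, always returns an $\varepsilon$-approximation of the front. If $N(\delta)\le M$ at a resolution $\delta$ of order $\varepsilon^2/\log^4(mM/\varepsilon)$, then with high probability its running time is polynomial in $m$, $M$, $1/\varepsilon$ and the number of variables. The bound $M$ need not be known. For strongly convex objectives with condition number $\kappa$, the factor $\varepsilon^2$ improves to $\varepsilon\max\{\varepsilon,1/\kappa\}$. This resolution is optimal up to logarithmic factors: if $N$ is bounded only at a large constant multiple of $\varepsilon\max\{\varepsilon,1/\kappa\}$, no first-order method has a polynomial guarantee.

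**Keywords** Multiobjective optimization · Front descent · Output-sensitive complexity · Helly-type theorem

**Mathematics Subject Classification** 90C29 · 90C25 · 90C60

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^\top, \tag{1}$$

where the $f_i$ are smooth and convex and $m\ge2$ is arbitrary. We look for an *$\varepsilon$-Pareto set*, that is, a finite set that dominates every point of $\mathbb R^n$ up to an error $\varepsilon$ in each objective.

Scalarization methods build such a set by solving many single-objective problems, and their cost bounds are exponential in $m$ (see, e.g., [5, 8]). The same holds for the grid construction of Papadimitriou and Yannakakis [17]. Sets of nearly minimum size are computed in [11, 19]. For two objectives the number of subproblems is then proportional to the minimum size, but for general $m$ the starting point is again an exponential grid. Output-sensitive enumeration of exact fronts, with positive results for fixed $m$, is discussed in [7].

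Descent methods [12] avoid the choice of scalarizations. Cocchi, Liuzzi, Lucidi and Sciandrone [9] proposed to update a whole list of points along steepest descent directions for subsets of the objectives. They proved that limit points of linked sequences are Pareto-stationary. Their most effective variant uses all the exponentially many subsets. The method was improved in [14], and bounds of order $\varepsilon^{-2m}$ and $\varepsilon^{-m(p+1)/p}$ were later obtained for first-order and $p$th-order list methods [10, 15]. These bounds need no convexity, but they concern stationarity of the listed points rather than coverage of the front.

Exponential cost is unavoidable when the front itself is exponentially large. However, a problem with many related objectives can have a small front, and a method that grows a list might be expected to pay only for the front that is present. We know of no published guarantee of this kind that is polynomial in $m$.

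In this work we prove such a guarantee and determine its limits. Let $N(\delta)$ be the minimum size of a $\delta$-Pareto set, in the units fixed in Sect. 2. Let $\mu\in[0,1]$ be the inverse condition number, with $\mu=0$ for merely convex objectives, and set

$$\gamma=\max\{\varepsilon,\mu\},\qquad \omega=\varepsilon\gamma .$$

Assuming Lipschitz gradients and bounded level sets, we obtain two results.

- For an absolute constant $c>0$, if $N\big(c\,\omega/\log^4(mM/\varepsilon)\big)\le M$, then a randomized method finds an $\varepsilon$-Pareto set, with high probability, in time polynomial in $n,m,M,1/\varepsilon$ (Proposition 7).
- If only $N(2^{16}\omega)\le M$ is assumed, no first-order method admits a polynomial bound in these quantities, even when only evaluations and returned points are counted (Proposition 10).

In particular, a front of fixed intrinsic dimension is approximated with a number of evaluations that is nearly linear in $m$ and independent of $n$.

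The method rests on three ideas:

(i) the dominance filter is replaced by a procedure that merges pairs of points;

(ii) each listed point generates $O(m)$ targets in the objective space, by linearizing $F$ along long random directions;

(iii) these targets are attainable because of a Helly-type theorem, in which $\log N(\delta)$ takes the place of the dimension.

Several tools are borrowed. The inner solver is a classical relaxation method [18], used as a gap routine in the sense of [17]. The merging follows the merge-and-reduce pattern [4], and the random directions come from the randomized Hadamard transform [1]. The proof of the Helly-type theorem combines Occam's razor [6] with the minimax argument of boosting [13]. The final phase uses sampling as in [3] and is related to the covers of convex hulls in [2]. The lower bound follows the indistinguishability approach of [16].

Section 2 fixes the setting. In Sect. 3 we describe the algorithm and establish the properties of its components. Its convergence and cost are analysed in Sect. 4. Section 5 proves the lower bound, and Sect. 6 lists some open points.

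## 2 Preliminaries on approximate Pareto sets

Inequalities between vectors are componentwise, $u\wedge v$ is the componentwise minimum, and $\mathbf 1$ is the vector of ones. We write $J$ for the Jacobian of $F$, and $F_I$ for the components with indices in $I\subseteq\{1,\dots,m\}$. The Euclidean projection onto a closed convex set $C$ is $P_C$. An *evaluation* returns $F(x)$ and $J(x)$. Running time counts evaluations, random bits and real arithmetic operations, square roots included.

**Assumption 1** A point $x_0$ and constants $\Lambda,R>0$ and $\mu\in[0,1]$ are given such that:

(i) each $f_i-\frac{\mu\Lambda}{2}\|\cdot\|^2$ is convex, and each $\nabla f_i$ is $\Lambda$-Lipschitz;

(ii) the set $\bigcup_{i=1}^m\{x: f_i(x)\le f_i(x_0)\}$ lies in the closed ball of radius $R$ about $x_0$.

Point (ii) is a quantitative form of the compactness assumption in [9]. We measure errors in units of $\Lambda R^2$. Equivalently, in Sects. 2–4 we replace $F(x)$ by $(F(x_0+Rx)-F(x_0))/(\Lambda R^2)$, so that

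$$x_0=0,\qquad F(0)=0,\qquad \Lambda=R=1 .$$

We denote the closed unit ball by $B$ and take $\varepsilon\in(0,1]$. Thus $\varepsilon^2\le\omega\le\varepsilon$.

**Definition 1** (*Approximate Pareto set*) A point $y$ *$\delta$-dominates* $x$ if $F(y)\le F(x)+\delta\mathbf 1$. A finite set is a *$\delta$-Pareto set* if every $x\in\mathbb R^n$ is $\delta$-dominated by one of its points. The least cardinality of such a set is $N(\delta)$.

**Proposition 1** *Under Assumption 1:*

(i) *$F(x)\ge F(0)$ for all $x\notin B$, so a smallest $\delta$-Pareto set can be chosen in $B$;*

(ii) *$f_i\ge-1/2$ on $\mathbb R^n$, while $f_i\le3/2$ and $\|\nabla f_i\|\le2$ on $B$;*

(iii) *$N(\delta)\le(2/\delta+1)^m$.*

*Proof* Point (i) follows from Assumption 1(ii). Each $f_i$ has a minimizer $x_i^*\in B$, so $\|\nabla f_i(x)\|\le\|x-x_i^*\|$. We now use

$$f_i(x+v)\le f_i(x)+\nabla f_i(x)^\top v+\tfrac12\|v\|^2 . \tag{2}$$

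At $x_i^*$ this gives $0\le f_i(x_i^*)+1/2$, and at $0$ it gives $f_i\le3/2$ on $B$. For (iii), cover $[-1/2,3/2]^m$ by a grid of cubes of side $\delta$. For each cube that meets $F(B)$, keep one point whose image lies in it. □

Let $W=\{w\in\mathbb R^m: w\ge0,\ w^\top\mathbf 1=1\}$. We use the minimax theorem in the following form. If $Y$ is finite and $\min_{y\in Y}w^\top F(y)\le w^\top b$ for all $w\in W$, then some convex combination of the vectors $F(y)$, $y\in Y$, is at most $b$.

## 3 An algorithm for the approximation of the whole front

Assumption 1 holds throughout Sects. 3 and 4. The algorithm works with an integer guess $M\ge1$ of the size of the front, and with the parameters

$$\lambda=16+\Big\lceil\log_2\frac{mM}{\varepsilon}\Big\rceil,\qquad \delta=\frac{\omega}{2^{14}\lambda^4},\qquad \alpha=\frac{\sqrt\omega}{96\lambda^3},\qquad K=\lceil1/\delta\rceil . \tag{3}$$

We write $\delta_M$ when the dependence on $M$ matters. Since $\lambda^4\le2^\lambda$ and $1/\omega\le2^{2\lambda-32}$, we have

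$$2/\delta\le2^{3\lambda}. \tag{4}$$

The first component tries to attain a target $b\in\mathbb R^m$ by steepest descent steps on one objective at a time.

**Algorithm 1:** `reach`$(b)$

1. Set $z\leftarrow0$.
2. Repeat $\lfloor4/\delta^2\rfloor+1$ times:
   - if $F(z)\le b+2\delta\mathbf 1$, return $z$;
   - otherwise choose $i$ with $f_i(z)>b_i+2\delta$ and set $z\leftarrow P_B\big(z-\frac\delta4\nabla f_i(z)\big)$.
3. Report failure.

**Proposition 2** *If some $y\in B$ satisfies $F(y)\le b+\delta\mathbf 1$, then Algorithm 1 does not fail.*

*Proof* At each step, convexity gives $\nabla f_i(z)^\top(z-y)\ge f_i(z)-f_i(y)>\delta$. Hence the new point $z^+$ satisfies

$$\|z^+-y\|^2<\|z-y\|^2-\frac{\delta^2}2+\frac{\delta^2}{16}\|\nabla f_i(z)\|^2\le\|z-y\|^2-\frac{\delta^2}4 .$$

Since $\|y\|\le1$, fewer than $4/\delta^2$ steps are possible. □

The second component shortens a list $Y\subset B$ by replacing two points with one that nearly dominates both. The instruction *abort* ends the whole run with the current guess $M$.

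**Algorithm 2:** `compress`$(Y)$

1. If $|Y|\le2M$, return $Y$. Otherwise set $Y'\leftarrow\emptyset$ and $V\leftarrow\emptyset$.
2. For each $y\in Y$:
   - call `reach`$(F(y)\wedge F(y'))$ for the points $y'\in V$ in turn, until a call succeeds;
   - if the call for $y'$ returns $z$, remove $y'$ from $V$ and add $z$ to $Y'$;
   - if no call succeeds, add $y$ to $V$, and abort if $|V|>M$.
3. Set $Y\leftarrow Y'\cup V$ and go to step 1.

**Proposition 3** *Let $|Y|\le2^{\lambda-1}M$. Algorithm 2 calls Algorithm 1 at most $4M|Y|$ times. Moreover:*

(i) *if it does not abort, every input point is $2(\lambda-1)\delta$-dominated by a returned point;*

(ii) *if $N(\delta)\le M$, it does not abort.*

*Proof* A completed pass turns a list of size $t>2M$ into one of size at most $(t+M)/2<3t/4$. A pass uses at most $Mt$ calls, so summing a geometric series bounds their total number.

Each pass at least halves $t-M$, so there are at most $\lambda-1$ passes. In one pass, every point is either kept or replaced by a point that $2\delta$-dominates it. This proves (i).

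For (ii), let $S\subset B$ be a smallest $\delta$-Pareto set. Algorithm 1 has failed on every pair of points of $V$. By Proposition 2, no two of them are $\delta$-dominated by the same point of $S$. Hence $|V|\le N(\delta)$. □

The third component supplies the directions. Let $p$ be the least power of two with $p\ge m$, so that $2p+1\le4m$. Let $H\in\{-1,1\}^{p\times p}$ be the Sylvester–Hadamard matrix, for which $H/\sqrt p$ is orthogonal.

**Definition 2** (*Random frame*) Given $x$, let $U\in\mathbb R^{n\times p}$ consist of an orthonormal basis of $\operatorname{span}\{\nabla f_1(x),\dots,\nabla f_m(x)\}$, padded with zero columns. Let $D$ be a diagonal matrix of fresh independent uniform signs. The *frame* $\Xi(x)$ consists of the $p$ columns of $UDH$ and their negatives.

A frame direction can have length $\sqrt m$. Nevertheless, it is likely to look short to every small group of objectives. Let $\Pi_I$ be the orthogonal projection onto $\operatorname{span}\{\nabla f_i(x):i\in I\}$.

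**Proposition 4** *The frame has the following properties.*

(i) *For every choice of signs and every $w\in W$, some $\xi\in\Xi(x)$ satisfies $w^\top J(x)\xi\le-\|J(x)^\top w\|$.*

(ii) *Each of its $2p$ members $\xi$ satisfies, with probability at least $1-2^{-\lambda^3}$,*

$$\|\Pi_I\xi\|^2\le12\lambda^3\quad\text{for all } I \text{ with } |I|\le3\lambda^2 . \tag{5}$$

*Proof* Let $g=J(x)^\top w$. Then $\|H^\top DU^\top g\|^2=p\|g\|^2$, so some column $\xi$ of $UDH$ has $|g^\top\xi|\ge\|g\|$. This proves (i).

For (ii), put $k=3\lambda^2$ and fix $I$ with $|I|\le k$. We have $\Pi_I\xi=A\sigma$, where $\sigma$ is a vector of independent uniform signs and $A=\Pi_IU$ has norm at most $1$ and rank at most $k$. Let $\zeta$ be an independent standard Gaussian vector. Using $\cosh t\le e^{t^2/2}$, we obtain

$$\mathbb E\,e^{\|A\sigma\|^2/4}=\mathbb E\,e^{\zeta^\top A\sigma/\sqrt2}\le\mathbb E\,e^{\|A^\top\zeta\|^2/4}\le2^{k/2}.$$

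There are at most $m^k$ nonempty sets $I$ to consider, and $\sqrt2\,m\le2^\lambda$. By Markov's inequality, (5) fails with probability at most

$$m^k2^{k/2}e^{-3\lambda^3}\le(2/e)^{3\lambda^3}\le2^{-\lambda^3}.\qquad\square$$

With a point $x$ and a direction $\xi$ we associate the target

$$b(x,\xi)=F(x)+\alpha J(x)\xi+(6\alpha^2\lambda^3+3\lambda\delta)\mathbf 1 . \tag{6}$$

**Algorithm 3:** `front_descent_with_merging`$(M)$

1. Set $L_0\leftarrow\{0\}$.
2. (Descent phase) For $k=0,\dots,K-1$:
   - set $Y\leftarrow L_k$;
   - for each $x\in L_k$, draw $\Xi(x)$ and call `reach`$(b(x,\xi))$ for every $\xi\in\Xi(x)$;
   - abort if one of these calls fails, and otherwise add the returned points to $Y$;
   - set $L_{k+1}\leftarrow$ `compress`$(Y)$.
3. (Filling phase) For $k=K,\dots,K+2\lambda-1$, set $L_{k+1}\leftarrow$ `compress`$(\{(x+y)/2: x,y\in L_k\})$.
4. Return the non-dominated points of $L_{K+2\lambda}$.

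All lists $L_k$ lie in $B$ and have at most $2M$ points. The input of Algorithm 2 has at most $8mM$ points in the descent phase and at most $4M^2$ in the filling phase. Thus Proposition 3 always applies.

**Remark 1** The algorithm does not move to $x+\alpha\xi$, where the linearization error can be of order $\alpha^2m$. It asks Algorithm 1 for some other point that achieves the linearized values with an error of order $\alpha^2\lambda^3$. The main step of the analysis is to show that such a point exists when the front is small.

## 4 Convergence and complexity analysis

We first show that any output is correct, whatever the guess and the random signs.

**Proposition 5** *If Algorithm 3 does not abort, it returns an $\varepsilon$-Pareto set.*

*Proof* We begin with the descent phase. Fix $w\in W$, let $f_w=w^\top F$, and define

$$\Delta_k=\min_{x\in L_k}f_w(x)-\min_{x\in\mathbb R^n}f_w(x).$$

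By Proposition 1, the second minimum is attained in $B$, and $\Delta_0\le1/2$. Let $x\in L_k$ attain the first minimum.

If $\Delta_k<\varepsilon/4$, then Proposition 3 and the inclusion $L_k\subseteq Y$ give $\Delta_{k+1}\le\varepsilon/4+2\lambda\delta\le\varepsilon/2$.

Suppose now that $\Delta_k\ge\varepsilon/4$. Convexity gives $\|\nabla f_w(x)\|\ge\Delta_k/2$, and $\mu$-strong convexity gives $\|\nabla f_w(x)\|^2\ge2\mu\Delta_k$. Together they imply $\|\nabla f_w(x)\|\ge\sqrt\omega/8$. Take $\xi$ as in Proposition 4(i). The point $z$ returned for the target (6) satisfies

$$f_w(z)\le f_w(x)-\frac{\alpha\sqrt\omega}8+6\alpha^2\lambda^3+(3\lambda+2)\delta .$$

By (3),

$$\frac{\alpha\sqrt\omega}8-6\alpha^2\lambda^3=\frac{\omega}{1536\lambda^3}>10\lambda\delta .$$

Compression loses at most $2(\lambda-1)\delta$, so $\Delta_{k+1}\le\Delta_k-5\lambda\delta$.

By induction, $\Delta_k\le\max\{\varepsilon/2,\,1/2-k\delta\}$ for $k\le K$. Hence $\Delta_K\le\varepsilon/2$ for every $w\in W$.

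Now fix $x^*\in\mathbb R^n$. The minimax theorem gives a probability distribution on $L_K$ under which $\mathbb EF(y)\le F(x^*)+\frac\varepsilon2\mathbf 1$. Draw $2^{2\lambda}$ independent points from it. Each $f_i$ has range of length at most $2$ on $B$. By Hoeffding's inequality, its sample mean exceeds its expectation by more than $\varepsilon/4$ with probability at most $\exp(-2^{2\lambda}\varepsilon^2/32)<1/m$. Therefore there are points $y_j\in L_K$, not necessarily distinct, with

$$2^{-2\lambda}\sum_{j=1}^{2^{2\lambda}}F(y_j)\le F(x^*)+\tfrac34\varepsilon\mathbf 1 . \tag{7}$$

Finally, we claim that for $0\le t\le2\lambda$ and any $y_1,\dots,y_{2^t}\in L_K$, some $z\in L_{K+t}$ satisfies

$$F(z)\le2^{-t}\sum_jF(y_j)+2t\lambda\delta\mathbf 1 .$$

This is clear for $t=0$. For the inductive step, apply the claim to the two halves of the sequence, take the midpoint of the resulting points, and use convexity and Proposition 3. For $t=2\lambda$ the error is $4\lambda^2\delta\le\varepsilon/4$, so by (7) the point $z$ $\varepsilon$-dominates $x^*$. Removing dominated points preserves the conclusion. □

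The next result is the Helly-type theorem. If every small group of objectives can meet a target, then all the objectives can nearly meet it at once. The size of the groups depends on $m$ and $n$ only through $N(\delta)$.

**Proposition 6** *Let $\delta>0$, and let $r,\ell$ be positive integers with $N(\delta)<2^r$ and $2^{1-\ell}\le\delta$. Let $b\in\mathbb R^m$. Suppose that for every $I$ with $|I|\le r\ell$ there is $x\in\mathbb R^n$ with $F_I(x)\le b_I$. Then some $z\in B$ satisfies*

$$F(z)\le b+(\ell+1)\delta\mathbf 1 .$$

*Proof* We prove by induction on $j=0,\dots,\ell$ that, for every $I$ with $|I|\le r(\ell-j)$, there is $x\in B$ with

$$F_I(x)\le b_I+j\delta\mathbf 1,\qquad F(x)\le b+(j\delta+2^{1-j})\mathbf 1 . \tag{8}$$

The case $j=\ell$, $I=\emptyset$ gives the statement.

Let $j=0$. The hypothesis for singletons implies $b\ge-\frac12\mathbf 1$. By Proposition 1, the point in the hypothesis can be taken in $B$, where $F\le\frac32\mathbf 1\le b+2\cdot\mathbf 1$.

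Assume the assertion for some $j<\ell$, and fix $I$ with $|I|\le r(\ell-j-1)$. Put $b'=b+(j+1)\delta\mathbf 1$, let $S\subset B$ be a smallest $\delta$-Pareto set, and define

$$S'=\{y\in S: F_I(y)\le b'_I,\ F(y)\le b'+2^{1-j}\mathbf 1\},\qquad A(y)=\{i: f_i(y)\le b'_i\}.$$

Given any indices $i_1,\dots,i_r$, apply (8) to $I\cup\{i_1,\dots,i_r\}$, and take $y\in S$ that $\delta$-dominates the resulting point. Then $y\in S'$ and $i_1,\dots,i_r\in A(y)$.

Now fix $w\in W$ and draw the $r$ indices independently according to $w$. The union bound gives

$$1\le\sum_{y\in S'}\Big(\sum_{i\in A(y)}w_i\Big)^r .$$

Since $|S'|<2^r$, some $y\in S'$ has $\sum_{i\in A(y)}w_i>1/2$. For this point, $w^\top(F(y)-b')\le2^{-j}$.

As $w$ was arbitrary, the minimax theorem provides a probability vector $\pi$ on $S'$ with $\sum_y\pi_yF(y)\le b'+2^{-j}\mathbf 1$. By convexity, the point $x=\sum_y\pi_yy\in B$ satisfies $F(x)\le b'+2^{-j}\mathbf 1$ and $F_I(x)\le b'_I$. This is (8) for $j+1$. □

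We can now state the main result. The *complete method* runs Algorithm 3 with $M=1,2,4,\dots$ until a run does not abort.

**Proposition 7** *Let Assumption 1 hold and let $\varepsilon\in(0,1]$. The complete method stops with probability one, and its output is always an $\varepsilon$-Pareto set. Let $M$ be any power of two such that*

$$N(\delta_M)\le M,\qquad\text{where}\quad\delta_M=\frac{\varepsilon\max\{\varepsilon,\mu\}}{2^{14}\big(16+\lceil\log_2(mM/\varepsilon)\rceil\big)^4}. \tag{9}$$

*Then, with probability at least $1-2^{-16}\varepsilon/(mM)$, the method returns at most $2M$ points after*

$$O\big((m+M)M^2\delta_M^{-3}\big) \tag{10}$$

*evaluations, and its running time is polynomial in $n$, $m$, $M$ and $1/\varepsilon$. The constant in (10) and the polynomial are absolute.*

*Proof* Consider the run with a guess $M$ satisfying (9). By Proposition 3, Algorithm 2 never aborts.

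Let $x$ be a listed point and let $\xi\in\Xi(x)$ satisfy (5). Put

$$b^0=F(x)+\alpha J(x)\xi+6\alpha^2\lambda^3\mathbf 1 .$$

For $|I|\le3\lambda^2$ and $i\in I$, we have $\nabla f_i(x)^\top\Pi_I\xi=\nabla f_i(x)^\top\xi$. Hence (2) and (5) give

$$F_I(x+\alpha\Pi_I\xi)\le b^0_I .$$

By (4) and (9), Proposition 6 applies with $r=\lambda$ and $\ell=3\lambda$. It yields $z\in B$ with

$$F(z)\le b^0+(3\lambda+1)\delta\mathbf 1=b(x,\xi)+\delta\mathbf 1 .$$

By Proposition 2, the call `reach`$(b(x,\xi))$ succeeds.

Thus the run can abort only if some direction violates (5). There are at most $8mMK\le2^{4\lambda}$ directions, and each frame is drawn after its base point has been determined. By Proposition 4, the probability of aborting is at most

$$2^{4\lambda-\lambda^3}\le2^{-\lambda}\le2^{-16}\varepsilon/(mM).$$

Since $1/\delta_M$ grows only polylogarithmically in $M$, Proposition 1(iii) shows that (9) holds for all large $M$. So the method stops with probability one. Its output is correct by Proposition 5.

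It remains to count operations. By Proposition 3, a run with guess $M$ calls Algorithm 1 at most $O(KmM^2+\lambda M^3)$ times, whether or not it aborts. Each call costs $O(\delta^{-2})$ evaluations, and $\lambda\le1/\delta$. This gives (10) for one run. The smaller guesses change only the constant, because $\delta_M$ is nonincreasing in $M$. Each step of Algorithm 1 needs $O(m+n)$ further operations, and each frame with its targets needs $O(m^2n)$. □

**Remark 2** Suppose that $N(t)\le(A/t)^d$ for all $t\in(0,1]$, with $A$ and $d$ fixed. This holds, for instance, if the Pareto set can be covered by $O(t^{-d})$ balls of radius $t$. Then (9) holds for some

$$M=O\big((\log^4(2m/\varepsilon)/\omega)^d\big).$$

The number of evaluations is therefore at most $m\,\omega^{-3d-3}$ times a polylogarithmic factor in $m/\varepsilon$. The method is given neither $A$ nor $d$.

**Remark 3** The fine resolution need not inflate the final answer. Following the set-cover approach of [11], compute an $\varepsilon/4$-Pareto set $L$, and greedily select points of $L$ until all of $L$ is $3\varepsilon/4$-dominated. A selection of size at most $N(\varepsilon/2)$ exists: replace each point of a smallest $\varepsilon/2$-Pareto set by a point of $L$ that $\varepsilon/4$-dominates it. Hence the greedy selection is an $\varepsilon$-Pareto set with at most $(1+\ln|L|)N(\varepsilon/2)$ points.

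## 5 A lower bound on the resolution

We now show that the factor $\omega$ in (9) cannot be improved, up to logarithmic terms. We build many problems with small fronts. Each contains one especially good point, and a single evaluation gives information about very few of these points.

In this section we work in unscaled units. Suppose that $\gamma=\max\{\varepsilon,\mu\}\le2^{-14}$, and let $d$ be an integer with

$$4\le d\le\min\{m,\,1/(256\gamma)\}. \tag{11}$$

Put $s=\lfloor1/(256\gamma)\rfloor$ and $q=\lfloor m/d\rfloor$, so that $s\ge\max\{d,64\}$. The variables are $x=(u,z)\in\mathbb R^d\times\mathbb R^{d\times q}$. For $T\in\{1,\dots,q\}^d$, let $E_T$ be the matrix with ones in the positions $(j,T_j)$ and zeros elsewhere. Define the compact convex sets

$$\begin{aligned}
Z&=\Big\{(u,z): u\in[0,1]^d,\ z\ge0,\ \textstyle\sum_iz_{ji}\le1\text{ for all }j\Big\},\\
C_0&=\Big\{(u,z)\in Z:\ \textstyle\sum_j(u_j+\max_iz_{ji})\le d/2\Big\},\\
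S_T&=\Big\{(u,\tau E_T): u\in[0,1]^d,\ \tau\in[0,1],\ \textstyle\sum_ju_j+\tau d/2\le d/2\Big\},\\
C_T&=\operatorname{conv}(C_0\cup S_T)\subseteq Z .
\end{aligned}$$

Define also

$$\varphi(t)=\begin{cases}1/2-t,&t\le0,\\(1-t)^2/2,&0\le t\le1,\\0,&t\ge1,\end{cases}\qquad h(u,z)=\frac{\|u-\mathbf 1\|^2+\|z\|^2}{64d}.$$

The function $\varphi$ is convex and nonincreasing, and both $\varphi$ and $\varphi'$ are $1$-Lipschitz. The problem $F^T$ has the objectives

$$f^T_{ji}(x)=\varphi(u_j+z_{ji})+h(x)+\frac s{2d}\operatorname{dist}(x,C_T)^2,\qquad j\le d,\ i\le q, \tag{12}$$

with one of them repeated to reach $m$ objectives. The problem $F^0$ is defined in the same way with $C_0$. We take

$$x_0=0,\qquad\Lambda=4s/d,\qquad R=(16\Lambda\varepsilon)^{-1/2}.$$

The scaled error $\varepsilon$ then corresponds to the unscaled error $1/16$.

**Proposition 8** *For every $T$:*

(i) *$F^0$ and $F^T$ satisfy Assumption 1 with $x_0,\Lambda,R,\mu$;*

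(ii) *the scaled problem $F^T$ satisfies $N(2^{16}\omega)\le\gamma^{-(d+1)}$;*

(iii) *for every $x$ there is $j$ with $f^0_{jT_j}(x)>f^T_{jT_j}(0,E_T)+1/16$.*

*Proof* (i) For a closed convex set $C$, the function $\frac12\operatorname{dist}(x,C)^2$ is convex and has the $1$-Lipschitz gradient $x-P_C(x)$. So the gradients in (12) have Lipschitz constant at most $2+1/(32d)+s/d\le\Lambda$. The modulus of strong convexity is at least $1/(32d)\ge\mu\Lambda$.

Every objective equals $33/64$ at $0$. Its level set therefore lies within distance $\sqrt{33/32}$ of $Z$. Points of $Z$ have norm at most $\sqrt{2d}$, and $\sqrt{2d}+\sqrt{33/32}\le2\sqrt d$ for $d\ge4$. Finally, $R^2=d/(64s\varepsilon)\ge4d$.

(ii) Let $x=(u,z)$ be arbitrary. Put $\hat x=(\hat u,\hat z)=P_{C_T}(x)$ and $\rho=\|x-\hat x\|$. Write

$$\hat x=(1-\beta)(u^0,z^0)+\beta(u^1,\tau^1E_T),$$

with $\beta\in[0,1]$, $(u^0,z^0)\in C_0$ and $(u^1,\tau^1E_T)\in S_T$. Define $\tau=\beta\tau^1$ and

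$$v_j=(1-\beta)\big(u^0_j+\max_iz^0_{ji}\big)+\beta u^1_j+|u_j-\hat u_j|+\max_i|z_{ji}-\hat z_{ji}| .$$

By construction and the Cauchy–Schwarz inequality,

$$u_j+z_{ji}\le v_j+\tau(E_T)_{ji},\qquad \hat u\le v,\qquad \tau E_T\le\hat z,\qquad \sum_jv_j+\frac{\tau d}2\le\frac d2+\sqrt{2d}\,\rho . \tag{13}$$

Let $\theta=(1+\rho\sqrt{8/d})^{-1}$, so that $1-\theta\le\rho\sqrt{8/d}$. Define $x'=(u',z')$ by

$$u'_j=\theta\min\{1,v_j\},\qquad z'=\theta\tau E_T .$$

The last inequality in (13) shows that $x'\in S_T$. Moreover,

$$u'_j+z'_{ji}\ge\min\{1,v_j+\tau(E_T)_{ji}\}-(1-\theta).$$

Since $\varphi$ is constant on $[1,\infty)$, the first inequality in (13) yields

$$\varphi(u'_j+z'_{ji})\le\varphi(u_j+z_{ji})+(1-\theta).$$

We also have $u'_j\ge\hat u_j-(1-\theta)$ with $u'_j,\hat u_j\in[0,1]$, and $0\le z'\le\hat z$. Using convexity of $h$ and $\|\nabla h(\hat x)\|\le\sqrt{2/d}/32$, we obtain

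$$h(x')\le h(\hat x)+\frac{1-\theta}{32}\le h(x)+\frac{\rho\sqrt{2/d}+1-\theta}{32}.$$

Adding the last two estimates gives, for all $j$ and $i$,

$$f^T_{ji}(x')\le f^T_{ji}(x)+\frac{3\rho}{\sqrt d}-\frac{s\rho^2}{2d}\le f^T_{ji}(x)+\frac9{2s}.$$

Now round $\theta\tau$ and the $u'_j$ down to multiples of $1/s$. The point stays in $S_T$, and each objective increases by at most $2/s+1/(32s)$. Thus at most $(s+1)^{d+1}\le\gamma^{-(d+1)}$ points dominate all others up to $7/s$. In scaled units this error is $112\varepsilon/s$, which is at most $2^{16}\omega$ because $s\ge1/(512\gamma)$.

(iii) Since $(0,E_T)\in S_T$, we have $f^T_{jT_j}(0,E_T)=1/32$ for all $j$. Let $\rho=\operatorname{dist}(x,C_0)$. The definition of $C_0$ gives

$$\frac1d\sum_j(u_j+z_{jT_j})\le\frac12+\rho\sqrt{2/d}.$$

By Jensen's inequality,

$$\frac1d\sum_jf^0_{jT_j}(x)\ge\frac18-\rho\sqrt{2/d}+\frac{s\rho^2}{2d}\ge\frac18-\frac1s>\frac1{32}+\frac1{16}.\qquad\square$$

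We say that $x$ *exposes* $T$ if $P_{C_T}(x)\ne P_{C_0}(x)$. If it does not, then $F^T$ and $F^0$ have the same value and Jacobian at $x$.

**Proposition 9** *A point exposes at most $2^dq^{d/2}$ of the $q^d$ sequences $T$.*

*Proof* Let $\mathcal T$ be the set of sequences exposed by $x$, and assume that it is nonempty. Put $\hat x=P_{C_0}(x)$, and let $G$ be the $z$-component of $x-\hat x$. By the variational characterization of the projection, the inequality

$$\langle x-\hat x,\,y-\hat x\rangle>0 \tag{14}$$

holds for no $y\in C_0$. For each $T\in\mathcal T$, it holds for some $y\in S_T$.

Choose $T^*\in\mathcal T$ minimizing $\langle G,E_T\rangle$, and let $(u^*,\tau E_{T^*})\in S_{T^*}$ satisfy (14). Then $(u^*,\tau E_T)$ satisfies (14) for every $T\in\mathcal T$. So does $(u^*,\tau\bar E)$, where $\bar E$ is the average of $E_T$ over $\mathcal T$. This point lies in $Z\setminus C_0$. With $\pi_j=\max_i\bar E_{ji}$, it follows that

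$$\sum_ju_j^*+\tau\sum_j\pi_j>\frac d2\ge\sum_ju_j^*+\frac{\tau d}2 .$$

Hence $\sum_j\pi_j>d/2$.

Let $T$ be uniformly distributed on $\mathcal T$. Its $j$th coordinate takes one particular value with probability $\pi_j$, so that coordinate has entropy at most $\ln2+(1-\pi_j)\ln q$. Subadditivity of entropy gives $\ln|\mathcal T|\le d\ln2+\frac d2\ln q$. □

A *first-order method* is given the data of Assumption 1 and accesses $F$ only through evaluations. It may be randomized and may perform unlimited computation. Each returned point is counted as evaluated, since otherwise a method could return a fine grid of the whole ball at no cost.

**Proposition 10** *Let $\gamma=\max\{\varepsilon,\mu\}\le2^{-14}$, and let $m$ and $d$ satisfy (11). Consider the problems with $m$ objectives and at most $2m$ variables that satisfy Assumption 1 and*

$$N(2^{16}\varepsilon\gamma)\le\gamma^{-(d+1)}.$$

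*Suppose that, on each of them, a first-order method returns an $\varepsilon$-Pareto set within $Q$ evaluations with probability at least $1/2$. Then*

$$Q\ge\frac12\Big(\frac{\lfloor m/d\rfloor}4\Big)^{d/2}. \tag{15}$$

*Proof* By Proposition 8, every $F^T$ belongs to the class. Fix the random choices of the method, and run it on $F^0$ for at most $Q$ evaluations. By Proposition 9, these evaluations expose a fraction at most $Q(4/q)^{d/2}$ of the sequences $T$.

If $T$ is not exposed, the method evaluates the same points on $F^T$ and receives the same answers. By Proposition 8(iii), none of these points dominates $(0,E_T)$ up to $1/16$. So the method does not succeed on $F^T$ within $Q$ evaluations.

Averaging over the random choices and over $T$ gives $1/2\le Q(4/q)^{d/2}$. □

**Remark 4** Take $d\ge14$, $\gamma=2^{-d}$, $m=2^{d(d+1)}$ and $\varepsilon\ge1/m$. Then $n$, $1/\varepsilon$ and $N(2^{16}\omega)$ are all $O(m)$, whereas (15) is $m^{\Omega(\sqrt{\log m})}$. No polynomial guarantee is therefore possible at resolution $2^{16}\omega$.

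For $\mu=0$ we have $1/\varepsilon=2^d$, which grows faster than every power of $\log m$. Hence the factor $\varepsilon^2$ in (9) cannot be replaced by $\varepsilon^a$ with $a<2$, whatever fixed power of the logarithm is used.

## 6 Concluding remarks

For convex objectives with Lipschitz gradients and bounded level sets, a front descent method can approximate the whole Pareto front at a cost polynomial in the number of objectives and in the size of the front. That size must be measured at resolution $\varepsilon\max\{\varepsilon,\mu\}$, up to logarithmic factors. Proposition 7 shows that this resolution suffices, and Proposition 10 shows that it is needed by every first-order method.

The contribution is theoretical. The constants and the exponents in (10) have not been optimized, and no numerical experiments are reported. It remains open whether the logarithmic gap can be closed, and whether a deterministic method can reach the same resolution in polynomial time. The proofs use convexity throughout and do not cover nonconvex problems.
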